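# LightSecAgg as a One-Time Pad: a Short and Self-Contained Proof for Secure Aggregation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets the server of a federated learning (FL) system add up the users' models without seeing any one of them. The LightSecAgg protocol of So et al. does so for $N$ users against any $T$ colluders and any $D$ dropouts, provided that $T+D<N$. Its published privacy proof combines a quoted secrecy property, an auxiliary lemma, and a chain of conditional entropies. We replace all three by one linear identity. A masked model, written next to $T$ shares of its mask, is a one-time-pad ciphertext. Solving the same identity for the key expresses everything else that the adversary sees through these ciphertexts, the aggregate, and its own models. The proof uses no auxiliary lemma and no entropy calculation. It covers every admissible encoding matrix, arbitrarily correlated models, delayed users, and all rounds of synchronous or asynchronous training.

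## 1 Introduction

In federated learning, users train on their own data and a server combines the resulting models. A single model can reveal much about the data behind it, so the server should learn only the aggregate. This must remain true when some users collude with the server, and the aggregate must remain computable when others drop out (Bonawitz et al., 2017).

LightSecAgg (So et al., 2022) meets both requirements. Each user adds a random mask to its model and distributes linearly encoded shares of the mask. The surviving users add up their shares, and the server decodes the sum of the masks. Correctness follows quickly from linearity. The work lies in privacy, because the adversary sees each mask three times: in the masked model, in the colluders' shares, and in the summed shares. The published proof tracks the dependence among these observations through conditional entropies.

**Contributions.** We give a simpler proof of the main theorem of So et al. (2022, Theorem 1), with the protocol unchanged. The idea is to treat the first two observations as a single object:

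$$[\,\text{masked model}\quad T\text{ shares}\,]=[\,\text{model}\quad 0\,]+\text{key}\cdot M,$$

where $M$ is an invertible block triangular matrix. The left side is therefore uniform whatever the model is. The third observation is a function of the sum of the keys, which we get by summing this identity and inverting $M$. The complete proof is in Appendix A. It treats directly the cases that the original does not write out: coalitions smaller than $T$, weighted buffers, and multiple rounds.

**Related works.** The protocol and the theorem are due to So et al. (2022), and our dropout-resiliency argument is theirs. Zhao and Sun (2021) earlier gave an entropy proof for a similar scheme whose keys come from a trusted dealer. Li et al. (2026) use the encoding of LightSecAgg in a decentralized setting, again with a lemma followed by an entropy chain. Zhu et al. (2026) analyze their own scheme by a sequence of mutual-information steps that ends at a one-time pad. Like us, they enlarge the coalition to size exactly $T$. Kadhe et al. (2020) and Liu et al. (2022) prove computational security of related protocols based on secret sharing.

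The ingredients of our proof are classical. One is the one-time pad (Shannon, 1949). The other is that a sharing corresponds bijectively to its secret together with $T$ shares (Shamir, 1979). This fact underlies the simulation of the BGW protocol (Ben-Or et al., 1988; Asharov and Lindell, 2017), which is the argument closest in spirit to ours. So et al. also use a form of it in the last step of their chain. Our contribution is to apply it first, with the masked model in the place of the secret, so that the other steps become unnecessary.

## 2 Problem Setting

We use the setting of So et al. (2022). User $i\in[N]$ holds a model $\mathbf x_i\in\mathbb F_q^d$. The collection $\mathbf x=(\mathbf x_i)_i$ has an arbitrary joint distribution and is independent of the protocol's random keys. Users communicate over private channels. The server wants $\mathbf y=\sum_{i\in\mathcal S}\mathbf x_i$, where $\mathcal S$ is the set of users whose uploads arrive in time. The following requirements are worst-case: they must hold for each fixed coalition and dropout pattern.

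- **Threat model and privacy guarantee.** All parties follow the protocol, but the server may pool its information with a set $\mathcal T$ of at most $T$ users. Let $\mathbf Y$ be everything the server receives, including late messages. Let $\mathbf Z_{\mathcal T}$ consist of the coalition's models $\mathbf x_{\mathcal T}$, its keys, and the messages it receives. The requirement is
$$I(\mathbf x;\mathbf Y\mid \mathbf y,\mathbf Z_{\mathcal T})=0.\tag{1}$$

- **Dropout-resiliency guarantee.** The server must obtain $\mathbf y$ whenever at least $N-D$ users complete the round, regardless of when the others leave.

- **Applicability to asynchronous FL.** Both guarantees must persist when the server takes weighted sums of models that were masked in different rounds.

**Goal.** We want to derive these guarantees for all $T+D<N$ from the definition of the protocol, without quoting any result on secret sharing.

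## 3 Overview of Baseline Proofs: Entropy Chains and Simulation

**Entropy chains.** The privacy proof of So et al. has three layers. It first quotes the fact that $T$ shares of one mask are independent of that mask. Their Lemma 1 then shows, in four equalities, that the honest masks are jointly independent of the coalition's masks and shares. Finally, seven further equalities expand (1) into conditional entropies and cancel them. The argument is written for one unweighted round and for $|\mathcal T|=T$.

**Simulation.** One could instead adapt the standard BGW argument, in three steps:

1. By the secrecy of the sharing, replace the coalition's shares of the honest masks with uniform symbols.
2. Show that the honest masked models are uniform given those shares.
3. Reconstruct the summed shares from the aggregate mask and the coalition's shares, and check that the joint distribution is correct.

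This avoids entropies, but it still treats the three appearances of a mask one after another.

## 4 LightSecAgg Protocol

We begin with an example that shows both the protocol and the idea of the proof. Take $N=3$, $T=D=1$, and $q=5$. User $i$ draws independent uniform $\mathbf z_i,\mathbf n_i\in\mathbb F_5^d$, sends $j\mathbf z_i+\mathbf n_i$ to user $j$, and uploads $\tilde{\mathbf x}_i=\mathbf x_i+\mathbf z_i$. Suppose that the upload of user 1 is late, so that $\mathbf y=\mathbf x_2+\mathbf x_3$. Users $j=2,3$ respond with
$$j(\mathbf z_2+\mathbf z_3)+\mathbf n_2+\mathbf n_3.$$
The two responses differ by $\mathbf z_2+\mathbf z_3$, which unmasks $\mathbf y$.

Now let user 1 collude with the server. It holds the shares $\mathbf s_i=\mathbf z_i+\mathbf n_i$. For any fixed $\mathbf x_i$, the map $(\mathbf z_i,\mathbf n_i)\mapsto(\tilde{\mathbf x}_i,\mathbf s_i)$ is a bijection. The three pairs $(\tilde{\mathbf x}_i,\mathbf s_i)$ are thus jointly uniform and independent of the models. The response of user $j$ equals
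$$(j-1)(\tilde{\mathbf x}_2+\tilde{\mathbf x}_3-\mathbf y)+\mathbf s_2+\mathbf s_3,$$
and user 1's own randomness is $\mathbf z_1=\tilde{\mathbf x}_1-\mathbf x_1$ and $\mathbf n_1=\mathbf s_1-\mathbf z_1$. So the adversary sees only a function of $\mathbf y$, $\mathbf x_1$, and independent noise.

### 4.1 General Description for Synchronous FL

Choose $U$ with $T<U\le N-D$. The protocol uses a public *$T$-private MDS matrix* $W\in\mathbb F_q^{U\times N}$ with columns $W_1,\dots,W_N$. By definition, this means:

- **(W1)** Any $U$ columns of $W$ form an invertible matrix.
- **(W2)** Any $T$ columns of $W$, restricted to the last $T$ rows, form an invertible matrix.

Put $m=d/(U-T)$, padding the models with zeros if necessary. We write models and masks as $m\times(U-T)$ matrices, and $[\,P\;\;Q\,]$ denotes two matrices placed side by side.

**Sharing.** User $i$ independently draws a uniform *key* $\mathbf r_i=[\,\mathbf z_i\;\;\mathbf n_i\,]\in\mathbb F_q^{m\times U}$. The mask $\mathbf z_i$ has $U-T$ columns and the noise $\mathbf n_i$ has $T$ columns. It delivers the *share* $\mathbf r_iW_j$ to each active user $j$.

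**Uploading.** Once its shares are delivered, user $i$ sends $\tilde{\mathbf x}_i=\mathbf x_i+\mathbf z_i$ to the server.

**Recovery.** The server announces $\mathcal S$. Each remaining user $j$ returns the *response* $\sum_{i\in\mathcal S}\mathbf r_iW_j$.

**Remark 1.** If $q\ge N$, take distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ and set $W_j=(\alpha_j^{U-1},\dots,\alpha_j,1)^\top$. The matrices in (W1) and (W2) are then Vandermonde matrices, so a suitable $W$ exists. If $q<N$, group the symbols into elements of an extension field with at least $N$ elements, as in Zhao and Sun (2021). This preserves $\mathbb F_q$-linear combinations.

### 4.2 Extension to Asynchronous FL

One notation covers both settings and any finite number of rounds. Let $i$ now range over all local models produced during training. Each belongs to one user, who shares a fresh key $\mathbf r_i$ for it and uploads $\tilde{\mathbf x}_i$ as above. In round $t$, the server aggregates a set $\mathcal S_t$ of received uploads with public weights $a_{t,i}\in\mathbb F_q$. Define
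$$\mathbf y_t=\sum_{i\in\mathcal S_t}a_{t,i}\,\mathbf x_i,\qquad \mathbf R_t=\sum_{i\in\mathcal S_t}a_{t,i}\,\mathbf r_i.\tag{2}$$
User $j$ applies these weights to its shares, so its response is $\mathbf R_tW_j$. A user that does not supply this response counts as dropped in round $t$.

Section 4.1 is the case of one round with unit weights. In asynchronous LightSecAgg, $i$ records a user and a time stamp, $\mathcal S_t$ is the buffer, and $a_{t,i}$ is the quantized staleness weight. We write $\mathbf y=(\mathbf y_t)_t$, and $\mathbf x_{\mathcal T}$ for all models that belong to users in $\mathcal T$.

## 5 Theoretical Analysis

### 5.1 Theoretical Guarantees

The following is the main theorem of So et al. (2022), with its quantifiers made explicit.

**Theorem 1.** *Let $T+D<N$. Take any $U$ with $T<U\le N-D$ and any $T$-private MDS matrix $W\in\mathbb F_q^{U\times N}$. Let $\mathbf x$ have any distribution and be independent of the keys. Then synchronous and asynchronous LightSecAgg satisfy both of the following.*

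1. *In each round $t$ with at most $D$ dropped users, the server recovers $\mathbf y_t$, for all values of the models and keys.*
2. *For each dropout pattern and each $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$, the privacy guarantee (1) holds. In fact,*
$$I(\mathbf x;\mathbf Y,\mathbf Z_{\mathcal T}\mid\mathbf y,\mathbf x_{\mathcal T})=0.\tag{3}$$

Appendix A contains the proof.

**Remark 2.** Later models depend on earlier aggregates, but for a fixed schedule they are still independent of the keys. By part 1, the decoded value in round $t$ is exactly $\mathbf y_t$, whatever the keys are. By induction on $t$, all models are functions of the datasets, the initial model, and the randomness used in training and quantization. Theorem 1 therefore applies to a whole training run. Randomly rounded weights and the coalition's own datasets are handled by conditioning on them, which changes only the distribution of $\mathbf x$.

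**Remark 3.** Enlarging a coalition adds models to the conditioning in (1), so the case $|\mathcal T|<T$ does not follow from the case $|\mathcal T|=T$ by monotonicity alone. Our proof borrows only the shares held by the additional users and never conditions on their models.

### 5.2 Complexity Analysis of the Proof

Table 1 compares the privacy argument with the two routes of Section 3. The saving is that one invertible matrix accounts for all three appearances of a mask. Only one distribution has to be computed, and it is the image of a uniform distribution under a bijection. Information measures enter only at the end, to state the conclusion in the form (1).

**Table 1.** How each proof handles the parts of the adversary's view.

| | So et al. (2022) | Standard simulation | This paper |
|---|---|---|---|
| Colluders' shares | quoted secrecy and Lemma 1 | secrecy lemma | identity (4) |
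| Masked models | maximum-entropy bound | one-time pad, given the shares | identity (4) |
| Responses | chain rule and cancellation | reconstruction and distribution check | identity (4), summed |
| Steps in entropy chains | $4+7$ | none | none |

## 6 Conclusion and Future Works

Seen by the server and $T$ users, LightSecAgg is a one-time pad in which certain linear combinations of the keys are disclosed. Each such combination reveals only the same combination of the models. This gives a single short proof for the synchronous and asynchronous protocols. Like the original theorem, it concerns honest-but-curious parties and a fixed coalition and schedule. A natural next question is whether an equally short argument handles coalitions chosen during the execution, since our matrix $M$ depends on the coalition.

## References

Asharov, G. and Lindell, Y. A full proof of the BGW protocol for perfectly secure multiparty computation. *Journal of Cryptology*, 30(1), 2017.

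Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.

Kadhe, S., Rajaraman, N., Koyluoglu, O. O., and Ramchandran, K. FastSecAgg: Scalable secure aggregation for privacy-preserving federated learning. arXiv:2009.11248, 2020.

Li, Z., Zhang, X., Zhao, Y., Yu, H., and Caire, G. Information-theoretic decentralized secure aggregation with user dropouts. arXiv:2605.22261, 2026.

Liu, Z., Guo, J., Lam, K.-Y., and Zhao, J. Efficient dropout-resilient aggregation for privacy-preserving machine learning. arXiv:2203.17044, 2022.

Shamir, A. How to share a secret. *Communications of the ACM*, 22(11), 1979.

Shannon, C. E. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4), 1949.

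So, J., He, C., Yang, C.-S., Li, S., Yu, Q., Ali, R. E., Güler, B., and Avestimehr, S. LightSecAgg: a lightweight and versatile design for secure aggregation in federated learning. *MLSys*, 2022. arXiv:2109.14236.

Zhao, Y. and Sun, H. Information theoretic secure aggregation with user dropouts. arXiv:2101.07750, 2021.

Zhu, J., Wan, K., and Caire, G. Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning. arXiv:2610.25743, 2026.

# Appendix

## A Proof of Theorem 1

**(Dropout-resiliency guarantee)** The server receives $\mathbf R_tW_j$ from at least $N-D\ge U$ users, so by (W1) it can solve for $\mathbf R_t$. The first $U-T$ columns of $\mathbf R_t$ are $\sum_{i\in\mathcal S_t}a_{t,i}\mathbf z_i$. Subtracting them from $\sum_{i\in\mathcal S_t}a_{t,i}\tilde{\mathbf x}_i$ leaves $\mathbf y_t$.

**(Privacy guarantee)** Choose $T$ columns of $W$ that include those indexed by $\mathcal T$. Write them as $W'=\begin{bmatrix}A\\ B\end{bmatrix}$, where $B$ consists of the last $T$ rows. For each $i$, put
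$$\mathbf c_i:=[\,\tilde{\mathbf x}_i\;\;\mathbf r_iW'\,]=[\,\mathbf x_i\;\;0\,]+\mathbf r_iM,\qquad M=\begin{bmatrix}I_{U-T}&A\\0&B\end{bmatrix}.\tag{4}$$
By (W2), $M$ is invertible (for $T=0$ it is the identity). For each value of $\mathbf x$, equation (4) thus maps the uniform keys $(\mathbf r_i)_i$ bijectively to $\mathbf c=(\mathbf c_i)_i$. Hence $\mathbf c$ is uniform and independent of $\mathbf x$.

The tuple $\mathbf c$ contains every masked model, late or not, and every share sent to the coalition. The rest of the view $(\mathbf Y,\mathbf Z_{\mathcal T})$ is determined by $\mathbf y$, $\mathbf x_{\mathcal T}$, the coalition's own keys $\mathbf r_i$, and the responses $\mathbf R_tW_j$. By (4) and (2),
$$\mathbf r_i=\big(\mathbf c_i-[\,\mathbf x_i\;\;0\,]\big)M^{-1},\qquad \mathbf R_t=\Big(\sum_{i\in\mathcal S_t}a_{t,i}\,\mathbf c_i-[\,\mathbf y_t\;\;0\,]\Big)M^{-1}.$$
So the whole view is a function of $(\mathbf c,\mathbf y,\mathbf x_{\mathcal T})$.

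Now condition on $(\mathbf y,\mathbf x_{\mathcal T})$. This is a function of $\mathbf x$, so $\mathbf c$ stays independent of $\mathbf x$, and the view becomes a function of $\mathbf c$ alone. This proves (3). Since $\mathbf Z_{\mathcal T}$ contains $\mathbf x_{\mathcal T}$, the chain rule bounds the left side of (1) by that of (3), and (1) follows. $\blacksquare$
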